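# Honest Inference with Random Weight Neural Network Sieves at the Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballarin, Gonon and Grigoryeva (2026) proved that linear functionals of a ridge-regularized random weight neural network are asymptotically normal. Their limit is centered at a sieve projection and rests on high-level conditions on directional conditioning, covariance stability and ridge bias. We obtain inference on the true functional without these conditions, assuming only a square-integrable source function. A bias-aware confidence interval is honest for every Lipschitz activation and every design distribution on a cube. With Gaussian errors and at the 95% level, it is asymptotically less than twice as long as the minimax benchmark. With $n$ observations in dimension $d$ and $K\gtrsim n^\gamma$ i.i.d. neurons, the expected worst-case risk is within a factor $1+Cn^\gamma/K$ of that of the best linear estimator. Here $\gamma=(d+1)/(d+3)$ for Lipschitz activations and $\gamma=d/(d+2m+1)$ for ReLU$^m$. For ReLU$^m$ and a design density bounded above and below, the risk ratio tends to one uniformly over functionals if and only if $K/n^\gamma\to\infty$. We also prove Gaussian limits for the ordinary $t$-statistic, centered at the truth, for regular functionals, point evaluations and derivatives.

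## 1 Introduction

A random weight neural network (RWNN) draws its $K$ hidden units once from a known law and fits the output layer by ridge regression (Huang et al., 2006; Rahimi and Recht, 2007). Ballarin, Gonon and Grigoryeva (2026), henceforth BGG, showed that its feature covariance matrix must degenerate as $K$ grows, and that linear functionals can nevertheless be asymptotically normal.

Their main inferential result is Theorem 4.6, specialized to RWNNs in their Corollaries 4.3 and 4.4. It assumes a lower bound on a directional Rayleigh quotient, bounds on the ridge-normalized features, and a negligible ridge bias. These conditions are verified in one example, where the sieve consists of affine functions. Moving the center from the sieve projection to the true functional takes a further assumption. This leaves open whether a nonparametric RWNN supports valid inference under primitive conditions, and how wide it must be for that inference to be efficient.

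Most of the theory of random features concerns approximation and prediction (Bach, 2017; Rudi and Rosasco, 2017; Avron et al., 2017; Defilippis et al., 2024; Wang, 2026). The usual argument, matrix concentration, requires the width to exceed a maximal leverage by a logarithmic factor. The exchangeability argument of Mourtada and Rosasco (2022) has no logarithm, but its leverage bound would require $K\gg n$ in our problem.

More is known at infinite width. Donoho (1994) and Armstrong and Kolesár (2018) developed minimax linear estimation and bias-aware intervals. Hirshberg et al. (2019), Singh and Vijaykumar (2023) and Tuo and Zou (2024) study inference with kernel ridge regression. Travis and Ray (2023) treat pointwise inference for a low-rank approximation with a Brownian prior. We take the form of our interval and the benchmark for its length from this literature. Our contribution is to attain that benchmark with a sublinear number of i.i.d. neurons, and to determine the exact order of this number for ReLU$^m$.

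### 1.1 Preview of contributions

First, we construct honest intervals for the true value of an arbitrary admissible linear functional (Theorem 4.1). They use the estimator and the standard error of BGG. The tuning conditions are deterministic and include the whole range in which BGG prove consistency of that standard error.

Second, we show that the usual $t$-statistic, centered at the true value, is asymptotically standard normal in three nonparametric settings (Theorem 4.2).

Third, we show that the RWNN attains the minimax linear risk with leading constant one, and that for ReLU$^m$ our width condition is necessary (Theorem 4.3).

Fourth, we prove the oracle inequality behind these results (Theorem 3.2). The weights that the estimator puts on the observations solve a second ridge regression, in which the neurons are the sample. A related duality appears in Chen et al. (2023). An i.i.d. sample of neurons leaves gaps, where leverage is large. Large gaps are rare, a fact used by Krieg et al. (2022) to remove logarithms in Sobolev recovery. A relative error bound needs more, because the residual could concentrate in the gaps. We exclude this by inserting new neurons into each gap and using exchangeability.

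**Table 1.** Inference on linear functionals of RWNN ridge regression.

| | BGG, Corollaries 4.3–4.4 | This paper |
|---|---|---|
| Source function | $\beta$-Hölder | Square integrable |
| Center | Sieve projection | True functional |
| Covariance stability and ridge bias | Assumed | Not assumed |
| Rayleigh quotient | Assumed bounded below | Unrestricted in Theorem 4.1(ii)–(iv) |
| Width | $K^{1+2\beta/(d+1)}=O(n)$ | No upper bound; lower threshold sharp for ReLU$^m$ |
| Optimality | Not addressed | Minimax linear risk; length within a factor 2 |

Section 2 describes the model. Section 3 gives the oracle inequality, Section 4 the inference results, and Section 5 concludes. The proofs are in Appendices A–C.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(z,r)$ for an open Euclidean ball. For a multi-index $\kappa$, $|\kappa|$ is its order. The space $\mathbb R^n$ carries the inner product $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, and a function is identified with its vector of values at the design points. The law of a regressor is $P_X$ and the empirical law is $P_n$. The standard normal distribution function is $\Phi$, with quantiles $z_\alpha$. Constants $c,C>0$ may change from line to line and do not depend on $n$, $K$ or the ridge parameter.

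## 2 Model and random weight neural network sieves

### 2.1 Nonparametric regression model

We observe $Y_i=h(X_i)+\epsilon_i$, $i\le n$, with $X_i\in\mathcal X=[-M,M]^d$. The pairs $(X_i,\epsilon_i)$ are i.i.d. with a fixed law.

**Assumption 1 (Errors).** Almost surely, $\mathbb E[\epsilon_i\mid X_i]=0$, $\mathbb E[\epsilon_i^2\mid X_i]\ge c$ and $\mathbb E[\epsilon_i^4\mid X_i]\le C$.

### 2.2 Random features and the source class

Put $\tilde x=(x^\top,1)^\top$ and $\phi_\theta(x)=\sigma(\theta^\top\tilde x)$. The parameters $\theta_1,\theta_2,\dots$ are i.i.d. from a law $\pi$ on a compact set $\Pi\subset\mathbb R^{d+1}$, independently of the data.

**Assumption 2 (Features).** One of the following holds, for an integer $k\ge1$ or $m\ge1$.

- **(S$_k$)** The activation is $C^{k-1}$ and $\sigma^{(k-1)}$ is locally Lipschitz. The law $\pi$ has a Lebesgue density on $\Pi$ bounded above and away from zero, and $\pi(\mathbb B(z,r))\ge cr^{d+1}$ for $z\in\Pi$, $r\le1$. If $k\ge2$, $\Pi$ is convex. Set $q=d+1$ and $s=k$.
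- **(R$_m$)** The activation is $\sigma(t)=t_+^m$, $\pi$ is uniform on $\Pi=\mathbb S^d$, and $P_X$ has a bounded density. Set $q=d$ and $s=m+1/2$.

In both cases, define
$$\gamma=\frac{q}{q+2s}<1 .$$
Condition (S$_1$) follows from the Lipschitz activation and regular sampling assumptions of BGG, and it does not restrict $P_X$. Under Assumption 2 there is $L\ge1$ such that every $\phi_\theta$ is bounded by $L$ and is $L$-Lipschitz on $\mathcal X$.

The source class is
$$\mathcal H=\Big\{h_f=\int f(\theta)\phi_\theta\,d\pi(\theta):f\in L^2(\pi)\Big\},\qquad \|h\|_{\mathcal H}=\min_{f:\,h_f=h}\|f\|_{L^2(\pi)} .$$
It contains the Hölder source classes of BGG. Under (R$_m$), it equals the Sobolev space $H^p(\mathcal X)$, $p=(d+2m+1)/2$, with equivalent norms (Liu et al., 2025, Theorem 2.3).

### 2.3 The ridge estimator of a linear functional

Let $g(x)=(\phi_{\theta_k}(x))_{k\le K}$, and let $G$ have rows $g(X_i)^\top$. For $\lambda>0$, set
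$$\widehat\Gamma_\lambda=n^{-1}G^\top G+\lambda I,\qquad \widehat h(x)=n^{-1}g(x)^\top\widehat\Gamma_\lambda^{-1}G^\top Y,\qquad \mu=\frac\lambda K,\qquad \delta=\frac1{K\mu^\gamma}.$$

Let $\Psi$ be a linear functional defined on $\mathcal H$ and on $\pi$-almost every $\phi_\theta$. We call it *admissible* if $y(\theta):=\Psi(\phi_\theta)$ is a nonzero element of $L^2(\pi)$ and $\Psi(h_f)=\int fy\,d\pi$ for all $f$. Point evaluations and integrals against finite signed measures are admissible unless they vanish on $\mathcal H$. Under (R$_m$), so are derivatives of order at most $m$ at an interior point.

With $a=(y(\theta_k))_{k\le K}$, the plug-in estimator and the standard error of BGG are
$$\Psi(\widehat h)=\langle\widehat u,Y\rangle_n,\qquad \widehat u=G\widehat\Gamma_\lambda^{-1}a,\qquad \widehat{\rm se}^2=n^{-2}\sum_i\widehat u_i^2\,(Y_i-\widehat h(X_i))^2 .$$
For arbitrary weights $u$, define
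$$e_u(\theta)=y(\theta)-\langle u,\phi_\theta\rangle_n,\qquad B(u)=\|e_u\|_{L^2(\pi)},\qquad J(u)=B(u)^2+\mu\|u\|_n^2. \tag{2.1}$$
Let $u^*$ minimize $J$, and put $J^*=J(u^*)>0$. The bias of the linear estimator $\langle u,Y\rangle_n$ is
$$\langle u,h_f\rangle_n-\Psi(h_f)=-\int fe_u\,d\pi. \tag{2.2}$$
Its worst case over $\|h\|_{\mathcal H}\le R$ is therefore $RB(u)$.

If the errors have constant variance $\varsigma^2$ and $\mu=\varsigma^2/(nR^2)$, the worst-case mean squared error given the design is $R^2J(u)$. Thus $R^2J^*$ is the minimax linear risk. It is attained by kernel ridge regression, the infinite-width limit of the network.

## 3 Approximation properties of RWNNs

In this section $\mathbb H$ is either $L^2(P_X)$ or $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$, and (2.1) is read with the inner product of $\mathbb H$. Expectations are over the neurons only.

### 3.1 Local reproduction of features

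The geometric input is that a neuron can be nearly reproduced from a bounded number of nearby neurons.

**Lemma 3.1 (Local reproduction).** *Let Assumption 2 hold, let $0<\mu\le1$, and put $r_*=\mu^{1/(q+2s)}$. In the case of (R$_m$) with $\mathbb H=\mathbb R^n$, suppose that $\mu\ge n^{-4/3}$ and restrict the design to an event $\mathcal E_n$, defined in the proof, with $\mathbb P(\mathcal E_n)\to1$.*

*There are constants $D,L$ with the following property. For all $z\in\Pi$ and $r\in[r_*,1/4]$, we have $\pi(\mathbb B(z,r))\le Lr^q$, and $\Pi\cap\mathbb B(z,r/2)$ contains disjoint Borel sets $A_1,\dots,A_D$, each of mass at least $r^q/L$, such that*
$$\min_{|\omega|\le L}\Big\|\phi_\theta-\sum_{i=1}^D\omega_i\phi_{\vartheta_i}\Big\|_{\mathbb H}\le Lr^s\qquad\text{for all }\theta\in\Pi\cap\mathbb B(z,2r),\ \vartheta_i\in A_i. \tag{3.1}$$

We call $A_1,\dots,A_D$ the *test sets* at $(z,r)$. In the other cases, $\mathcal E_n$ denotes the sure event.

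### 3.2 An oracle inequality with leading constant one

**Theorem 3.2 (Oracle inequality).** *In the setting of Lemma 3.1, let $\lambda=K\mu$ and $\delta\le1$. The following hold with $C$ depending only on $q,s,D,L$.*

*(i) For every $y\in L^2(\pi)$, the minimizer $u_K$ of $\sum_{k\le K}e_u(\theta_k)^2+\lambda\|u\|_{\mathbb H}^2$ satisfies*
$$\mathbb E\,J(u_K)\le(1+C\delta)\,J^* .$$

*(ii) For every $h\in\mathcal H$,*
$$\mathbb E\min_{W\in\mathbb R^K}\big\{\|h-g^\top W\|_{\mathbb H}^2+\lambda|W|^2\big\}\le(1+C\delta)\,\mu\,\|h\|_{\mathcal H}^2 .$$

For $\mathbb H=\mathbb R^n$, we have $u_K=(n^{-1}GG^\top+\lambda I)^{-1}Ga=\widehat u$. Part (i) is therefore a statement about the RWNN estimator. It has no additive remainder and assumes nothing about $y$ beyond square integrability, so it applies however small $J^*$ is.

**Remark 1 (Approximation rates).** Taking $\delta=1$ in (ii) gives error $O_P(K^{-1/2-s/q})$ with $|W|=O_P(K^{-1/2})$. Under (S$_1$), the error is of order $K^{-1/2-1/(d+1)}$ for every $f\in L^2(\pi)$, whereas Theorem 3.1 of BGG needs a Lipschitz $f$ for this rate. Under (R$_m$), the bound removes the logarithm from the i.i.d. rate of Liu et al. (2025). He and Tian (2026) removed it by adding deterministic neurons to the random ones.

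## 4 Ridge-regularized RWNN inference

Let $\mathcal G$ be the $\sigma$-field generated by the design and the neurons. The conditional bias is $b=\langle\widehat u,h\rangle_n-\Psi(h)$.

### 4.1 Honest inference for linear functionals

**Assumption 3 (Tuning).** The deterministic sequences $K$ and $\lambda$ satisfy $\mu\to0$, $\liminf n\mu>0$ and $K\mu^\gamma\to\infty$.

The basic choice is $\lambda=tK/n$ with fixed $t>0$ and $K/n^\gamma\to\infty$. Corollary 4.4 of BGG requires $\lambda\asymp K^{-r}$ with $0<r<2/(d+1)$ and $K^{1+r}=o(n)$, which also implies Assumption 3 under (S$_1$).

For $R>0$ and $\alpha\in(0,1)$, define
$$\mathrm{CI}_R=\Psi(\widehat h)\pm\big(R\,B(\widehat u)+z_{1-\alpha/2}\,\widehat{\rm se}\big),\qquad \widehat{\mathcal R}=\frac{\mu\|\widehat u\|_n^2}{J(\widehat u)}\in[0,1].$$
Both are observable, since $B(\widehat u)^2$ is an integral against the known law $\pi$. If that integral is replaced by the average over the sampled neurons, $\widehat{\mathcal R}$ becomes the empirical version of the Rayleigh quotient of BGG.

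**Theorem 4.1 (Honest inference).** *Let Assumptions 1–3 hold. Let $\Psi=\Psi_n$ be any sequence of admissible functionals and $h=h_n$ any bounded sequence in $\mathcal H$.*

*(i) We have $J(\widehat u)/J^*\to1$ in probability. For every $\eta>0$,*
$$\mathbb 1\{\widehat{\mathcal R}\ge\eta\}\ \sup_x\Big|\mathbb P\Big(\frac{\Psi(\widehat h)-\Psi(h)-b}{\widehat{\rm se}}\le x\ \Big|\ \mathcal G\Big)-\Phi(x)\Big|=o_P(1).$$

*(ii) If $\limsup\|h_n\|_{\mathcal H}<R$, then, with no condition on $\widehat{\mathcal R}$,*
$$\mathbb P\big(\Psi(h)\in\mathrm{CI}_R\mid\mathcal G\big)\ge1-\alpha-o_P(1). \tag{4.1}$$

*(iii) Suppose that $n\mu=O(1)$, that $P_X$ has support $\mathcal X$, and that $h\in\mathcal H$ is fixed. Then $b=o_P(\sqrt{J^*})$, and (4.1) holds for every $R>0$.*

*(iv) Suppose that $\epsilon_i\sim N(0,\varsigma^2)$ independently of $X_i$, and that $n\mu=z_{1-\alpha/2}^2\varsigma^2/R^2$. Then $\mathrm{CI}_R$ has length at most $(2\sqrt2+o_P(1))R\sqrt{J^*}$. Conditionally on the design, every interval with coverage at least $1-\alpha$ for all $\|h\|_{\mathcal H}<R$ has expected length at $h=0$ at least*
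$$2c_\alpha R\sqrt{J^*},\qquad c_\alpha=\int_0^1\Phi(z_{1-\alpha}-xz_{1-\alpha/2})\,dx .$$

Since the sequences are arbitrary, the coverage in (ii) is uniform over all admissible functionals and over each ball of radius less than $R$. By (iii), a radius that is too small still gives coverage for each fixed $h$. In (iv), $c_{0.05}=0.7167\ldots$, so the ratio of the two bounds is $\sqrt2/c_{0.05}<1.98$.

**Remark 2 (Ill-conditioned directions).** When $\widehat{\mathcal R}$ is small, the noise need not be approximately Gaussian. In that case, however, it is small relative to $B(\widehat u)$, and the bias allowance absorbs it. This is why no nondegeneracy condition is needed.

### 4.2 Gaussian limits centered at the true functional

In the following cases the bias allowance can be dropped.

**Theorem 4.2 (Studentized limits).** *Let Assumptions 1 and 2 hold. In each of the cases below,*
$$\frac{\Psi(\widehat h)-\Psi(h)}{\widehat{\rm se}}\ \xrightarrow{d}\ N(0,1)$$
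*conditionally on $\mathcal G$, in probability. This holds for every fixed $h\in\mathcal H$, and in (a) and (c) along every bounded sequence in $\mathcal H$.*

*(a) Regular functionals. Let $\lambda=tK/n$ and $K/n^\gamma\to\infty$. Let $\Psi(h)=\mathbb E[\psi(X)h(X)]$, with $\psi\ne0$ in the $L^2(P_X)$-closure of $\mathcal H$. In this case $\widehat{\mathcal R}\to1$ in probability, and*
$$\sqrt n\,\big(\Psi(\widehat h)-\Psi(h)\big)=n^{-1/2}\sum_i\psi(X_i)\epsilon_i+o_P(1).$$

*(b) ReLU$^m$ values and derivatives. Let (R$_m$) hold, with design density bounded away from zero on $\mathcal X$. Let $\lambda=tK/n$ and $K/n^\gamma\to\infty$. Let $\Psi(h)=\partial^\kappa h(x_0)$, with $x_0$ interior and $|\kappa|\le m$. In this case, with probability tending to one, $\widehat{\mathcal R}\ge c$ and*
$$\widehat{\rm se}^2\asymp J^*\asymp n^{-(2m+1-2|\kappa|)/(d+2m+1)} .$$

*(c) Smooth activations. Let (S$_k$) hold for every $k$, and let $P_X$ have a density bounded away from zero on $\mathcal X$. Let $\lambda=K/n^2$ and $K\ge n^{a_0}$ for some $a_0>0$. Let $\Psi(h)=h(x_0)$ be admissible. In this case $\widehat{\rm se}=O_P(n^{-1/2+\eta})$ for every $\eta>0$.*

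In (a), an arbitrary $\psi\in L^2(P_X)$ can be replaced by its projection onto the closure of $\mathcal H$, because this does not change $y$. In (b), the standard error has the order of the lower bound in Theorem 4.1(iv). Part (c) covers the tanh and logistic activations.

### 4.3 Minimax linear risk and the necessary width

The largest relative loss caused by finite width is
$$\mathcal L_{n,K}=\sup_{\Psi\text{ admissible}}\frac{\mathbb E[J(\widehat u)\mid X_1,\dots,X_n]}{J^*}\ \ge1 .$$
Write $J_i$ and $J_i^*$ for the quantities associated with evaluation at $X_i$.

**Theorem 4.3 (Sharp width).** *Let Assumption 2 hold, and let $\mu=t/n$ with fixed $t>0$.*

*(i) For large $n$ and $K\ge\mu^{-\gamma}$, we have $\mathcal L_{n,K}\le1+Cn^\gamma/K$ on $\mathcal E_n$.*

*(ii) Let (R$_m$) hold, with design density bounded away from zero, and let $K\le An^\gamma$ for a constant $A$. There is $c_A>0$ such that, with probability tending to one, all weight vectors $u^{(1)},\dots,u^{(n)}$ spanning a space of dimension at most $K$ satisfy*
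$$\sum_iJ_i(u^{(i)})\ge\Big(1+c_A\,(n^\gamma/K)^{(2m+1)/d}\Big)\sum_iJ_i^* .$$

*Consequently, for such features and designs, $\mathcal L_{n,K}\to1$ in probability if and only if $K/n^{d/(d+2m+1)}\to\infty$.*

Part (ii) applies to every linear smoother of rank at most $K$. Choosing the neurons deterministically, or as a function of the design, cannot reduce the order of the required width.

## 5 Conclusion

Ill-conditioning need not be restricted to obtain valid inference on linear functionals of an RWNN. A square-integrable source and deterministic tuning conditions suffice for honest coverage. A width growing faster than $n^\gamma$ recovers the minimax linear risk, and for ReLU$^m$ no smaller order does so.

We have not proved that $\gamma$ is sharp under (S$_k$). Unlike the abstract Theorem 4.6 of BGG, our results use the random feature structure, and they do not cover nonlinear functionals or simultaneous bands. Uniform coverage in Theorem 4.1 requires a bound on the source norm, as is usual in nonparametric inference (Low, 1997).

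## Appendix A. Proofs for RWNN approximation

We use two standard facts. First, for vectors $\varphi,\varphi_1,\dots,\varphi_N$ in a Hilbert space,
$$\Big\langle\varphi,\Big(\sum_k\varphi_k\otimes\varphi_k+\lambda I\Big)^{-1}\varphi\Big\rangle=\min_{w\in\mathbb R^N}\Big\{|w|^2+\lambda^{-1}\Big\|\varphi-\sum_kw_k\varphi_k\Big\|^2\Big\}. \tag{A.1}$$

The second is local polynomial reproduction (see Wendland, 2005).

**(P)** Fix a dimension, a degree and a bounded set. There are disjoint open balls $U_1,\dots,U_D$ in the unit ball with the following property. For any $x_i\in U_i$, any $x$ in the bounded set and any $\kappa$, some $\omega$ with $|\omega|\le C$ satisfies $\partial^\kappa P(x)=\sum_i\omega_iP(x_i)$ for all polynomials $P$ of at most the given degree.

To see this, take small balls around a unisolvent set. The inverse of the Vandermonde matrix is then uniformly bounded.

### A.1 Local reproduction

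*Proof of Lemma 3.1.* The upper bound on the mass of a ball is immediate. Under (S$_1$), take $D=1$, $A_1=\Pi\cap\mathbb B(z,r/2)$ and $\omega=1$.

Under (S$_k$) with $k\ge2$, convexity gives a ball $\mathbb B(z',cr)\subset\Pi\cap\mathbb B(z,r/2)$. Take $A_i=z'+crU_i$, using (P) in degree $k-1$. The Taylor remainder of $\theta\mapsto\phi_\theta(x)$ on $\mathbb B(z,2r)$ is at most $Cr^k$, uniformly in $x$. This gives (3.1).

Under (R$_m$), every $\theta\in\mathbb S^d\cap\mathbb B(z,2r)$ can be written as
$$\theta=(\theta^\top z)(z+\xi(\theta)),\qquad \theta^\top z\ge7/8,\quad \xi(\theta)\perp z,\quad|\xi(\theta)|\le3r .$$
The chart $\xi$ is bi-Lipschitz with absolute constants. Take $A_i=\xi^{-1}((r/2)U_i)$, using (P) in dimension $d$ and degree $m$. Multiplying the weights from (P) by $(\theta^\top z/\vartheta_i^\top z)^m$ gives bounded weights such that
$$(\theta^\top\tilde x)^m=\sum_i\omega_i(\vartheta_i^\top\tilde x)^m\qquad\text{for all }x.$$

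Outside the slab $\{x:|z^\top\tilde x|\le2r\sqrt{dM^2+1}\}$, all these inner products have the same sign, so $\phi_\theta(x)=\sum_i\omega_i\phi_{\vartheta_i}(x)$. Inside the slab, the difference is at most $Cr^m$.

The slab meets $\mathcal X$ in volume at most $Cr$. Indeed, either the first $d$ coordinates of $z$ have norm at least $c$, or $|z^\top\tilde x|\ge1/2$ throughout $\mathcal X$. This proves (3.1) in $L^2(P_X)$.

Slabs form a Vapnik–Chervonenkis class, so $\sup|P_n-P_X|=O_P(n^{-1/2})$ over them. Let $\mathcal E_n$ be the event that this supremum is at most $n^{-1/3}$. Since $r\ge r_*\ge\mu^{1/4}\ge n^{-1/3}$, the slab has empirical mass at most $Cr$ on $\mathcal E_n$. ∎

### A.2 Filling the gaps in the sample

Fix a Borel function $y\in L^2(\pi)$ and a vector $v\in\mathbb H$. Write $\phi_k=\phi_{\theta_k}$, and keep $\lambda=K\mu$ fixed. For $N\ge K$, define
$$S_N=\sum_{k\le N}\phi_k\otimes\phi_k+\lambda I,\qquad u_N=S_N^{-1}\Big(v+\sum_{k\le N}y(\theta_k)\phi_k\Big),$$
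$$e_N(\theta)=y(\theta)-\langle u_N,\phi_\theta\rangle,\qquad \ell_N(\theta)=\langle\phi_\theta,S_N^{-1}\phi_\theta\rangle .$$
Put $I_N=\mathbb E\,e_N(\theta_1)^2$ and $I^*=\max_{K\le N\le2K}I_N<\infty$. The leverage $\ell_N$ is nonincreasing in $N$, and $e_N$ is symmetric in $\theta_1,\dots,\theta_N$.

Subtracting the equations for $u_{N'}$ and $u_N$, where $N'\ge N$, gives
$$u_{N'}-u_N=S_N^{-1}\sum_{N<k\le N'}e_{N'}(\theta_k)\phi_k. \tag{A.2}$$
In particular, we have the leave-one-out identity
$$e_N(\theta_{N+1})=\big(1+\ell_N(\theta_{N+1})\big)\,e_{N+1}(\theta_{N+1}). \tag{A.3}$$

**Lemma A.1.** *In the setting of Theorem 3.2, there are $C_0,C$ depending only on $q,s,D,L$ such that*
$$\mathbb E\int e_K^2\,\mathbb 1\{\ell_K>C_0\delta\}\,d\pi\le C\delta I^* .$$

*Proof.* **Step 1.** Let $r_j=2^jr_*$, so that
$$Kr_j^q=2^{jq}/\delta,\qquad r_j^{2s}/\lambda=4^{js}\delta .$$
Let $j^*\ge0$ be the first index with $r_{j^*}>1/4$. For $j<j^*$, partition $\Pi$ into the Voronoi cells of a maximal $r_j$-separated set, breaking ties in a fixed order. A cell with center $z$ lies in $\mathbb B(z,r_j)$ and contains the test sets at $(z,r_j)$.

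Call a test set $A$ *sparse* if it contains at most $K\pi(A)/2$ of $\theta_1,\dots,\theta_K$. If a cell has no sparse test set, the sample contains more than $Kr_j^q/(2L)$ disjoint tuples in $A_1\times\dots\times A_D$. Average the approximations (3.1) over these tuples and apply (A.1). For $C_0$ large enough, this gives
$$\ell_K\le\frac{2L^3}{Kr_j^q}+\frac{L^2r_j^{2s}}\lambda\le C_04^{js}\delta\qquad\text{on }\Pi\cap\mathbb B(z,2r_j). \tag{A.4}$$
After enlarging $C_0$, we also have $\ell_K\le L^2/\lambda\le C_04^{j^*s}\delta$ on all of $\Pi$.

Suppose that $\ell_K(\theta)>C_0\delta$. Then $j^*\ge1$, and the cell of $\theta$ at level $0$ has a sparse test set. Let $j<j^*$ be the largest level at which the cell $Q$ of $\theta$ has a sparse test set. We claim that
$$\sup_Q\ell_K\le\Lambda_j:=C_04^{(j+1)s}\delta .$$
If $j+1=j^*$, this is the global bound. Otherwise $Q\subset\mathbb B(\theta,2r_j)\subset\mathbb B(z',2r_{j+1})$, where $z'$ is the center of the cell of $\theta$ at level $j+1$, and (A.4) applies at that level.

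It therefore suffices to bound the sum, over all levels $j<j^*$, cells $Q$ and test sets $A$ of $Q$, of
$$T(Q,A)=\mathbb E\Big[\mathbb 1_E\int_Qe_K^2\,d\pi\Big],\qquad E=\Big\{A\text{ is sparse and }\sup_Q\ell_K\le\Lambda_j\Big\}.$$

**Step 2.** Fix $j$, $Q$ and $A$. Put
$$\nu=\nu_j=\lfloor Kr_j^q/(4L)\rfloor\le K\pi(A)/4,\qquad N=K+\nu .$$
Then $N+1\le2K$. Let $F=\{\theta_{K+1},\dots,\theta_N\in A\}$. This event is independent of the first $K$ neurons and has probability $\pi(A)^\nu$.

On $E\cap F$, Cauchy–Schwarz gives $|\langle\phi_\theta,S_K^{-1}\phi_k\rangle|\le\Lambda_j$ for $\theta\in Q$ and $K<k\le N$. By (A.2),
$$e_K(\theta)^2\le2e_N(\theta)^2+2\Lambda_j^2\,\nu\sum_{k\le N}\mathbb 1_Q(\theta_k)e_N(\theta_k)^2,\qquad\theta\in Q.$$
Integrate over $Q$. Write the integral of the first term as an expectation over $\theta_{N+1}$, and apply (A.3) with $\ell_N\le\ell_K\le\Lambda_j$. This yields
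$$\pi(A)^\nu\,T(Q,A)\le\mathbb E[\mathbb 1_{E\cap F}V_Q], \tag{A.5}$$
where
$$V_Q=2(1+\Lambda_j)^2\,\mathbb 1_Q(\theta_{N+1})e_{N+1}(\theta_{N+1})^2+2\Lambda_j^2\,\nu\,\pi(Q)\sum_{k\le N}\mathbb 1_Q(\theta_k)e_N(\theta_k)^2 .$$

**Step 3.** Let $n_A$ be the number of $\theta_1,\dots,\theta_N$ in $A$. On $E\cap F$, we have $n_A\le\frac34K\pi(A)$. Both $n_A$ and $V_Q$ are symmetric in $\theta_1,\dots,\theta_N$. We may thus average over which $\nu$ of these $N$ indices are required to fall in $A$:
$$\mathbb E[\mathbb 1_{E\cap F}V_Q]\le\mathbb E\Big[\binom{n_A}{\nu}\binom N\nu^{-1}\mathbb 1\{n_A\le\tfrac34K\pi(A)\}\,V_Q\Big]\le\big(\tfrac34\pi(A)\big)^\nu\,\mathbb EV_Q .$$
The factor $\pi(A)^\nu$ cancels in (A.5), leaving
$$T(Q,A)\le(3/4)^{\nu_j}\,\mathbb EV_Q .$$

**Step 4.** The cells at level $j$ are disjoint and have mass at most $Lr_j^q$. Hence
$$\sum_Q\mathbb EV_Q\le2(1+\Lambda_j)^2I_{N+1}+2\Lambda_j^2\,\nu_jLr_j^q\,NI_N\le C\,16^{js}4^{jq}I^* .$$
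Moreover, $(3/4)^{\nu_j}\le\frac43\exp(-c2^{jq}/\delta)$. Each cell has $D$ test sets, and $2^{jq}/\delta\ge(2^{jq}+1/\delta)/2$. The total is therefore at most
$$CI^*e^{-c/(2\delta)}\sum_{j\ge0}16^{js}4^{jq}e^{-c2^{jq}/2}\le C\delta I^* .\qquad∎$$

### A.3 The oracle inequality

*Proof of Theorem 3.2.* Split according to whether $\ell_K(\theta_{K+1})\le C_0\delta$. By (A.3) and Lemma A.1,
$$\mathbb E\int e_K^2\,d\pi\le(1+C_0\delta)^2I_{K+1}+C\delta I^*\le I_{K+1}+C\delta I^* . \tag{A.6}$$
We also have $\lambda\|S_K^{-1}\phi_\theta\|^2\le\ell_K(\theta)$. The same split, together with (A.2) and $\ell\le(1+\ell)^2$, gives
$$\lambda\,\mathbb E\|u_{K+1}-u_K\|^2\le\mathbb E\big[\ell_K(\theta_{K+1})e_{K+1}(\theta_{K+1})^2\big]\le C\delta I^* . \tag{A.7}$$

For (i), take $v=0$. Comparing the empirical minimizer $u_N$ with $u^*$ gives
$$NI_N+\lambda\,\mathbb E\|u_N\|^2\le NB(u^*)^2+\lambda\|u^*\|^2\le NJ^*,\qquad N\ge K.$$
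Since $1/K\le\delta$, it follows that
$$I^*\le J^*,\qquad I_{K+1}+\mu\,\mathbb E\|u_{K+1}\|^2\le(1+\delta)J^* .$$
By (A.7), $\mu\,\mathbb E\|u_{K+1}-u_K\|^2\le C\delta^2J^*$. The triangle inequality then gives
$$\mu\,\mathbb E\|u_K\|^2\le\mu\,\mathbb E\|u_{K+1}\|^2+C\delta J^* .$$
Adding (A.6) proves (i).

For (ii), take $y=0$ and $v=h=h_f$, with $f$ of minimal norm. Put $Z=\mathbb E\langle h,S_K^{-1}h\rangle$. For $N\ge K$,
$$NI_N\le\mathbb E\langle u_N,S_Nu_N\rangle=\mathbb E\langle h,S_N^{-1}h\rangle\le Z,$$
so $I^*\le Z/K$. By Cauchy–Schwarz and (A.6),
$$Z=-\mathbb E\int fe_K\,d\pi\le\|h\|_{\mathcal H}\big((1+C\delta)Z/K\big)^{1/2}.$$
Thus $\lambda Z\le(1+C\delta)\mu\|h\|_{\mathcal H}^2$. By (A.1), $\lambda Z$ is the left side of (ii). ∎

## Appendix B. Proofs for inference on linear functionals

We work on $\mathcal E_n$ throughout.

### B.1 Design estimates and studentization

The following facts about the design hold with probability tending to one.

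**(D1)** For each fixed $r>0$, there is $c_r>0$ such that $P_n(\mathbb B(x,r))\ge c_r$ for all $x\in\operatorname{supp}P_X$.

This follows from the law of large numbers on a finite $r/2$-net of the support. It implies
$$\sup_{\operatorname{supp}P_X}|\varphi|\le r\operatorname{Lip}(\varphi)+c_r^{-1/2}\|\varphi\|_n .$$
Hence random functions with Lipschitz constant $O_P(1)$ and empirical norm $o_P(1)$ are uniformly $o_P(1)$ on the support.

**(D2)** Suppose that the design density is bounded below, $r=r_n\le1$ and $nr^d/\log n\to\infty$. Then every ball of radius $r$ in $\mathcal X$ contains at least $cnr^d$ design points. Moreover, fix a degree and a multi-index $\kappa$. Every $x\in\mathcal X$ admits weights $w$, supported on $\{i:|X_i-x|<r\}$, such that
$$\sum_iw_iP(X_i)=\partial^\kappa P(x),\qquad\sum_i|w_i|\le Cr^{-|\kappa|},\qquad n|w|^2\le Cr^{-d-2|\kappa|}$$
for all polynomials $P$ of at most that degree.

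The count follows from Chernoff's inequality and a union bound over a grid. For the weights, place a scaled copy of the configuration in (P) inside $\mathcal X\cap\mathbb B(x,r)$. Apply the count at radius $cr$, and average the weights from (P) over at least $c'nr^d$ disjoint tuples of design points.

Let $\mathsf H=n^{-1}G\widehat\Gamma_\lambda^{-1}G^\top$ be the hat matrix, and define
$${\rm se}^2=\operatorname{Var}(\langle\widehat u,\epsilon\rangle_n\mid\mathcal G),\qquad\zeta=\frac{\max_i|\widehat u_i|}{|\widehat u|},\qquad\Delta^2=\max_i\mathsf H_{ii}+\max_i(\mathsf Hh-h)_i^2 .$$
By Assumption 1, ${\rm se}^2\asymp\|\widehat u\|_n^2/n$. If $\widehat u=0$, both standard errors vanish.

**Lemma B.1.** *Under Assumption 1, whenever $\widehat u\ne0$,*
$$\mathbb E\big[|\widehat{\rm se}-{\rm se}|\mid\mathcal G\big]\le C(\zeta+\Delta)\,{\rm se},$$
$$\sup_x\big|\mathbb P(\langle\widehat u,\epsilon\rangle_n/\widehat{\rm se}\le x\mid\mathcal G)-\Phi(x)\big|\le C(\zeta+\Delta)^{1/2}.$$

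*Proof.* Put $w=\widehat u/|\widehat u|$. The residuals are $\epsilon_i+d_i$, where $d_i=(h-\mathsf Hh-\mathsf H\epsilon)_i$. Since $0\preceq\mathsf H\preceq I$, we have $\sum_j\mathsf H_{ij}^2\le\mathsf H_{ii}$. Hence
$$\mathbb E\Big[\sum_iw_i^2d_i^2\ \Big|\ \mathcal G\Big]\le C\Delta^2 .$$
The variable $\sum_iw_i^2\epsilon_i^2$ has conditional mean at least $c$ and conditional variance at most $C\zeta^2$. The first claim follows by the triangle inequality in the weighted Euclidean norm.

The Berry–Esseen theorem gives Kolmogorov distance at most $C\zeta$ for $\langle\widehat u,\epsilon\rangle_n/{\rm se}$. Markov's inequality for $|\widehat{\rm se}/{\rm se}-1|$, at level $(\zeta+\Delta)^{1/2}$, gives the second claim. ∎

**Lemma B.2.** *In the setting of Theorem 3.2, let $\mu\to0$ and $\|h\|_{\mathcal H}=O(1)$. Then $\max_i|(\mathsf Hh-h)_i|=o_P(1)$. If also $\liminf n\mu>0$, then $\Delta=o_P(1)$.*

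*Proof.* We have $\mathsf Hh=GW$, where $W$ is the minimizer in Theorem 3.2(ii) for $\mathbb H=\mathbb R^n$. That theorem gives $\|h-g^\top W\|_n^2=O_P(\mu)$ and $K|W|^2=O_P(1)$. The function $h-g^\top W$ has Lipschitz constant at most $L(\|h\|_{\mathcal H}+\sqrt K|W|)$, so (D1) proves the first claim.

By (A.1),
$$n^{-1}g(x)^\top\widehat\Gamma_\lambda^{-1}g(x)=\min_w\Big\{|w|^2+\frac{|g(x)-G^\top w|^2}{n\lambda}\Big\}. \tag{B.1}$$
Equal weights on the design points in $\mathbb B(X_i,r)$ give $\mathsf H_{ii}\le(c_rn)^{-1}+L^2r^2/(n\mu)$. Let $n\to\infty$ and then $r\to0$. ∎

### B.2 Honest inference

*Proof of Theorem 4.1.* **Step 1: part (i).** Write $\widehat J=J(\widehat u)$. Theorem 3.2(i) and Markov's inequality, applied to $\widehat J/J^*-1\ge0$, give $\widehat J/J^*\to1$ in probability.

By (A.1),
$$\widetilde J:=\mu\,a^\top\widehat\Gamma_\lambda^{-1}a=\min_u\Big\{K^{-1}\sum_ke_u(\theta_k)^2+\mu\|u\|_n^2\Big\}.$$
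Evaluating at $u^*$ shows that the conditional mean of $\widetilde J$ given the design is at most $J^*$. By Cauchy–Schwarz, $\widehat u_i^2\le n\mathsf H_{ii}\widetilde J/\mu$. Lemma B.2 therefore gives
$$\zeta^2\,\widehat{\mathcal R}\le\frac{\widetilde J}{\widehat J}\max_i\mathsf H_{ii}=o_P(1). \tag{B.2}$$
Since $\Psi(\widehat h)-\Psi(h)-b=\langle\widehat u,\epsilon\rangle_n$, Lemmas B.1 and B.2 prove (i).

We also have
$${\rm se}^2\asymp\frac{\widehat{\mathcal R}\widehat J}{n\mu}\le C\widehat{\mathcal R}\widehat J,\qquad \widehat{\rm se}-{\rm se}=o_P(\widehat J^{1/2}), \tag{B.3}$$
where the second statement follows from the first, (B.2) and Lemma B.1.

**Step 2: part (ii).** For some $R_0<R$ and all large $n$, (2.2) gives $|b|\le R_0B(\widehat u)$. Noncoverage therefore implies
$$|\langle\widehat u,\epsilon\rangle_n|>(R-R_0)B(\widehat u)+z_{1-\alpha/2}\,\widehat{\rm se}.$$
Fix $\eta\le1/2$. On $\{\widehat{\mathcal R}\ge\eta\}$, this event has conditional probability at most $\alpha+o_P(1)$, by (i).

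On $\{\widehat{\mathcal R}<\eta\}$, we have $B(\widehat u)^2\ge\widehat J/2$ and ${\rm se}^2\le C\eta\widehat J$. Chebyshev's inequality bounds the conditional probability by $C\eta/(R-R_0)^2$. This is at most $\alpha$ when $\eta$ is small.

**Step 3: part (iii).** Put $e^*=e_{u^*}$ and $h_0=h_{e^*}$. The first-order condition for $u^*$ is $h_0(X_i)=\mu u_i^*$. Consequently,
$$\Psi(h_0)=J^*,\qquad\|h_0\|_{\mathcal H}^2\le J^*,\qquad\|h_0\|_n^2\le\mu J^* . \tag{B.4}$$
Write $\phi^x$ for the function $\theta\mapsto\phi_\theta(x)$. Applying (D1) to $h_0/\sqrt{J^*}$ gives
$$\int\phi^xe^*\,d\pi=h_0(x)=o_P(\sqrt{J^*})\qquad\text{for every }x\in\mathcal X .$$
The minimal-norm source $f$ of $h$ lies in the closed span of the $\phi^x$, and $\|e^*\|_{L^2(\pi)}\le\sqrt{J^*}$. Approximating $f$ by finite linear combinations shows that $\int fe^*\,d\pi=o_P(\sqrt{J^*})$.

Since $J$ is quadratic, $\|e_{\widehat u}-e^*\|_{L^2(\pi)}^2\le\widehat J-J^*=o_P(J^*)$. Thus $b=o_P(\sqrt{J^*})$, by (2.2).

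On $\{\widehat{\mathcal R}\ge\eta\}$, (B.3) and $n\mu=O(1)$ give $b/\widehat{\rm se}=o_P(1)$, so (i) yields coverage. On $\{\widehat{\mathcal R}<\eta\}$, we have $|b|\le RB(\widehat u)/2$ outside an event of vanishing probability. The Chebyshev bound of Step 2 then applies with $R_0=R/2$.

**Step 4: part (iv).** The choice of $\mu$ gives $R^2B(\widehat u)^2+z_{1-\alpha/2}^2{\rm se}^2=R^2\widehat J$. The upper bound follows from Cauchy–Schwarz, (B.3) and (i).

The lower bound is the testing argument of Pratt (1961) and Low (1997). Let $h_1=Rh_0/\sqrt{J^*}$. By (B.4),
$$\|h_1\|_{\mathcal H}\le R,\qquad\Psi(h_1)=R\sqrt{J^*},\qquad\sqrt n\,\|h_1\|_n/\varsigma\le z_{1-\alpha/2}.$$
Condition on the design, and let $\mathcal I$ be an interval with the stated coverage. For $|x|<1$, it contains $xR\sqrt{J^*}$ with probability at least $1-\alpha$ under $h=xh_1$. By the Neyman–Pearson lemma, it contains that point with probability at least $\Phi(z_{1-\alpha}-|x|z_{1-\alpha/2})$ under $h=0$. Integrating over these points gives the bound on its expected length. ∎

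### B.3 Gaussian limits

*Proof of Theorem 4.2(a).* As in Hirshberg and Wager (2021), we show that the weights converge to the Riesz representer.

**Step 1.** Define a norm on $L^2(\pi)$ by
$$\mathfrak n(\xi)^2=\min_u\Big\{\|u\|_n^2+\mu^{-1}\Big\|\xi-n^{-1}\sum_iu_i\phi^{X_i}\Big\|_{L^2(\pi)}^2\Big\}.$$
Then $J^*=\mu\,\mathfrak n(y)^2$, where $y=\mathbb E[\psi(X)\phi^X]$. Let $\xi'$ and $\xi''$ be the sums of $n^{-1}(y-\psi(X_i)\phi^{X_i})$ over the first and second halves of the sample. The triangle inequality gives
$$\mathfrak n(y)\le\|\psi\|_n+\mathfrak n(\xi')+\mathfrak n(\xi'').$$

Let $\mathfrak n''\ge\mathfrak n$ be obtained by restricting $u$ to the second half. It is a Hilbert norm by (A.1), and it is independent of the centered summands of $\xi'$. Hence
$$\mathbb E\,\mathfrak n(\xi')^2\le\mathbb E\big[\psi(X_1)^2\,\mathfrak n''(\phi^{X_1})^2/n\big].$$
The choice $u=0$ gives $\mathfrak n''(\phi^x)^2/n\le L^2/t$. Local averaging, as in Lemma B.2, shows that this quantity is $o_P(1)$ uniformly on the support of $P_X$. Dominated convergence gives $\mathfrak n(\xi')=o_P(1)$, and the same argument applies to $\xi''$. By Theorem 4.1(i),
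$$\widehat J/\mu\le\|\psi\|_{L^2(P_X)}^2+o_P(1).$$

**Step 2.** For fixed $\varphi\in\mathcal H$, (2.2) and $B(\widehat u)=o_P(1)$ give $\langle\widehat u,\varphi\rangle_n\to\langle\psi,\varphi\rangle_{L^2(P_X)}$ in probability. We have $\|\widehat u\|_n=O_P(1)$, so approximating $\psi$ by such $\varphi$ yields $\langle\widehat u,\psi\rangle_n\to\|\psi\|_{L^2(P_X)}^2$. Therefore
$$0\le B(\widehat u)^2/\mu+\|\widehat u-\psi\|_n^2=\widehat J/\mu-2\langle\widehat u,\psi\rangle_n+\|\psi\|_n^2\le o_P(1).$$
It follows that $b=o_P(n^{-1/2})$, that $\widehat{\mathcal R}\to1$, and that ${\rm se}\asymp n^{-1/2}$ with probability tending to one. Theorem 4.1(i) gives the limit. The expansion follows because $\sqrt n\langle\widehat u-\psi,\epsilon\rangle_n$ has conditional variance $o_P(1)$. ∎

*Proof of Theorem 4.2(b).* All bounds below hold with probability tending to one. Put $r=r_*$, so that $\mu=r^{d+2s}$. Take $u=nw$, with the weights from (D2) at $x_0$ in degree $m$.

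If $|\theta^\top\tilde x_0|>r$, then $\phi_\theta$ is a polynomial on $\mathbb B(x_0,r)$, and $e_u(\theta)=0$. The remaining parameters have mass at most $Cr$ and satisfy $|e_u(\theta)|\le Cr^{m-|\kappa|}$. Hence
$$\widehat J\le2J^*\le Cr^{2m+1-2|\kappa|}+C\mu r^{-d-2|\kappa|}\le Cr^{2s-2|\kappa|}.$$

For a lower bound, let $\varphi=\chi((\cdot-x_0)/\rho)$, where $\chi$ is smooth, compactly supported and has $\partial^\kappa\chi(0)=1$. Take $\rho=C_1r$. Sobolev scaling gives $\|\varphi\|_{\mathcal H}\le C\rho^{-s}$. The bounded density and Chernoff's inequality give $\|\varphi\|_n\le C\rho^{d/2}$. By (2.2),
$$\rho^{-|\kappa|}=\Psi(\varphi)\le C\rho^{d/2}\|\widehat u\|_n+Cr^{s-|\kappa|}\rho^{-s}.$$
Since $s>|\kappa|$, the last term is at most $\rho^{-|\kappa|}/2$ when $C_1$ is large. Thus
$$\mu\|\widehat u\|_n^2\ge cr^{2s-2|\kappa|}\ge c'\widehat J .$$
This proves $\widehat{\mathcal R}\ge c'$ and, by (B.3), the stated orders. Parts (i) and (iii) of Theorem 4.1 give the limit. ∎

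*Proof of Theorem 4.2(c).* Fix $\eta\in(0,1/2)$ and put $r=n^{-\eta/d}$. Choose $k$ so large that $r^{2k}\le\mu=n^{-2}$ and $2\gamma<a_0$. Then $\delta\to0$.

The weights from (D2) in degree $k-1$ reproduce every $\phi_\theta(x)$ with error at most $Cr^k$. By (B.1) and (2.1), with probability tending to one,
$$\sup_xg(x)^\top\widehat\Gamma_\lambda^{-1}g(x)\le Cn^\eta,\qquad J^*\le Cn^{\eta-2}.$$
Since $a=g(x_0)$, it follows that
$$\max_i\mathsf H_{ii}\le Cn^{\eta-1},\qquad\max_i|\widehat u_i|\le Cn^\eta,\qquad\|\widehat u\|_n^2\le Cn^\eta .$$
Theorem 3.2(i) gives $B(\widehat u)=o_P(n^{-1/2})$.

By admissibility, some $\varphi\in\mathcal H$ has $\varphi(x_0)=1$. Then (2.2) gives $1\le\|\widehat u\|_n\|\varphi\|_\infty+o_P(1)$, so $\|\widehat u\|_n\ge c$ with probability tending to one. Consequently $\zeta=O_P(n^{\eta-1/2})$ and $b/{\rm se}=o_P(1)$. The first claim of Lemma B.2 and the bound on $\mathsf H_{ii}$ give $\Delta=o_P(1)$. Lemma B.1 now yields the limit and the bound on $\widehat{\rm se}$. ∎

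## Appendix C. Proof of the sharp width condition

*Proof of Theorem 4.3.* Part (i) is Theorem 3.2(i). We prove (ii).

**Step 1.** Let $T=\int\phi_\theta\otimes\phi_\theta\,d\pi$ act on $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$, with eigenvalues $\tau_1\ge\dots\ge\tau_n$. Let $\mathsf U$ be the matrix with rows $u^{(i)\top}/n$. Completing the square gives
$$\begin{aligned}\frac1n\sum_iJ_i(u^{(i)})&=\operatorname{tr}\big[(I-\mathsf U)T(I-\mathsf U)^\top+\mu\mathsf U\mathsf U^\top\big]\\&=\sum_j\frac{\mu\tau_j}{\tau_j+\mu}+\big\|\mathsf U(T+\mu I)^{1/2}-T(T+\mu I)^{-1/2}\big\|_F^2,\end{aligned}$$
where $\|\cdot\|_F$ is the Frobenius norm. The first sum equals $n^{-1}\sum_iJ_i^*$. Since $\mathsf U$ has rank at most $K$, the Eckart–Young theorem bounds the second term below by $\sum_{j>K}\tau_j^2/(\tau_j+\mu)$.

**Step 2.** We bound the first sum by the covering argument of BGG (Proposition 4.1). A maximal $r_*$-separated subset of $\Pi$ has at most $Lr_*^{-q}$ points, because their test sets are disjoint. Choose one parameter in each test set. The corresponding features span a space of dimension at most $DLr_*^{-q}$ that is within $Lr_*^s$ of every $\phi_\theta$. The eigenvalues of $T$ beyond that dimension therefore sum to at most $L^2r_*^{2s}$. Hence
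$$n^{-1}\sum_iJ_i^*\le\mu DLr_*^{-q}+L^2r_*^{2s}\le C\mu^{1-\gamma}.$$

**Step 3.** Choose $2K$ disjoint balls $\mathbb B(x_l,\rho)\subset\mathcal X$, with $\rho\le1$ and $\rho\asymp K^{-1/d}$. Let $\chi$ be smooth, supported in the unit ball, and equal to one on $\mathbb B(0,1/2)$. For $\omega\in\mathbb R^{2K}$, put $\varphi_\omega=\sum_l\omega_l\chi((\cdot-x_l)/\rho)$.

The supports are disjoint, so $\|\varphi_\omega\|_{H^j(\mathbb R^d)}^2\le C_j\rho^{d-2j}|\omega|^2$ for integers $j\ge0$. Interpolation extends this to $j=p$. Together with (D2), we obtain, with probability tending to one and for all $\omega$,
$$\|\varphi_\omega\|_n^2\ge c\rho^d|\omega|^2\ge c'\rho^{2p}\|\varphi_\omega\|_{\mathcal H}^2 .$$
The $\tau_j$ are the squared singular values of the evaluation map $\mathcal H\to\mathbb R^n$. The min–max principle and $2p/d=1/\gamma$ give $\tau_{2K}\ge cK^{-1/\gamma}$.

Since $K\le An^\gamma$, we have $\mu\le C_AK^{-1/\gamma}$. It follows that
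$$\sum_{j>K}\frac{\tau_j^2}{\tau_j+\mu}\ge\frac{K\tau_{2K}^2}{\tau_{2K}+\mu}\ge c_AK^{1-1/\gamma}.$$
Dividing by the bound of Step 2 proves (ii), because $1/\gamma-1=(2m+1)/d$.

**Step 4.** If $K/n^\gamma\to\infty$, part (i) gives $\mathcal L_{n,K}\to1$. Otherwise $K\le An^\gamma$ along a subsequence, for some $A$. For every draw of the neurons, the RWNN weight vectors lie in the column space of $G$, so (ii) applies to them. Taking expectations over the neurons shows that evaluation at some design point has risk ratio at least $1+c$. Hence $\mathcal L_{n,K}\ge1+c$ with probability tending to one along that subsequence. ∎
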